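\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Contraction and Concentration for High Dimensional Linear Gaussians: a Rescaling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Naeem on stable linear systems with isotropic Gaussian noise. It bounds the first time at which a power of the transition matrix is a contraction by $\mathcal{O}(b\ln b/\ln(1/|\lambda|))$, for the worst Jordan block of size $b$ and eigenvalue $\lambda$. Rewards sampled at this spacing concentrate around their steady state mean. We obtain the time bound from one diagonal change of basis, with no expansion of matrix powers and no implicit inequality to solve. The argument also removes the factor $\ln b$, and a single matrix entry shows that the result is sharp within a factor of three. Concentration follows, with a better constant, from the covariance of the samples, without transport inequalities or tensorization. The closed formula printed in the original theorem is false as an identity and needs a hypothesis to be an upper bound. We supply one, and give the counterexamples.
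\end{abstract}

\section{Introduction}
Finite sample guarantees for learning from one trajectory of a dynamical system must account for dependence between the samples, see e.g., \cite{simchowitz}. For a stable Linear Gaussian (LG) with transition matrix $A$, one remedy is to keep every $k$-th sample, where $\|A^k\|<1$. The least such $k$ is the \emph{first contractive hitting time} $\hat k(A)$. The spectral radius does not determine it, since powers of a large Jordan block grow for a long while before they decay.

Two questions arise: how well does the sub-trajectory concentrate, and how large is $\hat k(A)$? Naeem \cite[Sec.~IV-B]{naeem} answers the first with a sub-Gaussian tail bound. The main theorem of that paper \cite[Thm.~6]{naeem} answers the second. For a Jordan block $J$ of size $b$ and eigenvalue $\lambda$,
\begin{equation}\label{eq:claim}
\hat k(J)=\mathcal{O}\bigg(\frac{b\ln b}{\ln(1/|\lambda|)}\bigg),
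\end{equation}
and $\hat k(A)$ is the largest hitting time among the blocks of $A$. The theorem also displays the value
\begin{equation}\label{eq:formula}
\bigg\lceil\max_i\frac{4b_i\ln b_i}{\ln(1/|\lambda_i|)}\bigg\rceil
\end{equation}
for $\hat k(A)$. This statement needs three qualifications. The Jordan basis must be orthonormal, as the computations in \cite{naeem} take it to be. The estimate \eqref{eq:claim} concerns growth in $b$ and is not uniform in $\lambda$. Finally, \eqref{eq:formula} is an upper bound for large blocks rather than an identity. Section~\ref{sec:examples} shows that the statement is false without each qualification. With them, we prove all of it in a stronger form.

The argument in \cite{naeem} expands $J^k$, estimates each binomial coefficient and then a geometric sum, and reaches a sufficient condition involving both $k$ and $\ln k$. The passage from there to \eqref{eq:formula} is not carried out. Naeem and Pajic \cite{np} reuse this estimate. Naeem, Khazraei and Pajic \cite[Thms.~1, 2 and 4]{nkp} follow the same route, state \eqref{eq:formula} with $4(b_i-1)$ in place of $4b_i$, and give a lower bound that leaves a gap of $\ln b$. On the probabilistic side, \cite{naeem} combines Talagrand's inequality for the transition kernel, the tensorization theorem of Djellout, Guillin and Wu \cite{dgw}, and Bobkov--G\"otze duality \cite{bg}.

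We replace each of these arguments by one step. Rescaling the Jordan basis turns a block into a contraction, and the cost of the rescaling does not depend on $k$. The hitting time can therefore be read off directly. The sub-trajectory is one Gaussian vector, so its concentration only requires a bound on its covariance.

Both devices are classical. Diagonal rescaling is the textbook way to compare norms with the spectral radius \cite[Lemma~5.6.10]{hj}, \cite[Lemma~7.3.2]{gvl}. Blower and Bolley \cite[Sec.~4]{bb} treat an autoregressive trajectory as a Lipschitz image of its noise, and norms of trajectory covariances are used in \cite{bm} and, for scalar systems, in \cite{np,nkp}. Our contribution is to show that these devices suffice here, and to add the matching lower bound and a proof that a block stays contractive after its hitting time. For $b=2$, an upper bound of the correct order as $|\lambda|\to1$ is contained in recent work of Ariq and Wiest \cite[Cor.~4]{aw}.

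Section~\ref{sec:prelim} fixes notation and recalls Gaussian concentration. Section~\ref{sec:sub} treats the sub-trajectory, and Section~\ref{sec:inv} proves the main theorem. Section~\ref{sec:id} applies the covariance argument to the data matrix of least squares. The counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:end} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
\[
\hat k(A):=\min\{k\ge1:\|A^k\|<1\}.
\]
A Jordan block of size $b=d+1$ is $J=\lambda I+S$, where $S$ has ones on the first superdiagonal and zeros elsewhere. We put $r:=|\lambda|$. As in \cite{naeem}, the blocks considered are stable and nonsingular, so $0<r<1$. Hitting times are expressed through
\[
\theta(r):=\frac{\ln(r-r^2)}{\ln r}=1+\frac{\ln\frac{1}{1-r}}{\ln\frac1r}.
\]

\subsubsection{Gaussian concentration}
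We need one standard probabilistic fact. For completeness we include its proof by the covariance method of \cite{bgh}.

\begin{theorem}\label{thm:gauss}
If $Y$ is a Gaussian vector with covariance $\Gamma$ and $F$ is $L$-Lipschitz, then for all $\epsilon>0$,
\[
\mathbb{P}\big[|F(Y)-\mathbb{E}F(Y)|>\epsilon\big]\le2\exp\bigg(-\frac{\epsilon^2}{2L^2\|\Gamma\|}\bigg).
\]
\end{theorem}
\begin{proof}
Write $Y=\mathbb{E}Y+\Gamma^{1/2}G$ with $G$ standard. After scaling, mollifying and centering, we may assume that $Y=G$, that $F$ is smooth with $\|\nabla F\|\le1$, and that $\mathbb{E}F(G)=0$. Let $G'$ be an independent copy of $G$. The vectors
\[
Z=G\cos\alpha+G'\sin\alpha,\quad Z'=G'\cos\alpha-G\sin\alpha
\]
are independent and standard, and $G=Z\cos\alpha-Z'\sin\alpha$. For $u\ge0$ put $M(u)=\mathbb{E}e^{uF(G)}$ and $\psi(\alpha)=\mathbb{E}[F(Z)e^{uF(G)}]$. For $0\le\alpha\le\pi/2$, integration by parts in $Z'$ gives
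\begin{align*}
\psi'(\alpha)&=\mathbb{E}\big[\langle\nabla F(Z),Z'\rangle e^{uF(G)}\big]\\
&=-u\sin\alpha\;\mathbb{E}\big[\langle\nabla F(Z),\nabla F(G)\rangle e^{uF(G)}\big]\\
&\ge-uM(u)\sin\alpha.
\end{align*}
Since $\psi(0)=M'(u)$ and $\psi(\pi/2)=0$, we get $M'(u)\le uM(u)$, so $M(u)\le e^{u^2/2}$. Apply Markov's inequality with $u=\epsilon$, and repeat for $-F$.
\end{proof}

\section{Stable Systems and Concentration along a Sub-trajectory}\label{sec:sub}
Consider the LG on $\mathbb{R}^n$,
\begin{equation}\label{eq:lg}
x_{t+1}=Ax_t+w_t,\qquad w_t\sim\mathcal{N}(0,I_n)\ \text{i.i.d.},
\end{equation}
with noise independent of $x_0$. If the spectral radius of $A$ is less than one, the stationary law is $\mu_\infty=\mathcal{N}(0,P_\infty)$, where $P_\infty=\sum_{j\ge0}A^j(A^j)^T$.

\begin{theorem}\label{thm:conc}
Let $q:=\|A^k\|<1$ and $x_0\sim\mu_\infty$. For every $1$-Lipschitz reward $f$, every $N\ge1$ and every $\epsilon>0$,
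\begin{multline}\label{eq:conc}
\mathbb{P}\bigg[\Big|\frac1N\sum_{i=1}^Nf(x_{ki})-\mu_\infty(f)\Big|>\epsilon\bigg]\\
\le2\exp\bigg(-\frac{N\epsilon^2}{2\|P_\infty\|}\cdot\frac{1-q}{1+q}\bigg).
\end{multline}
\end{theorem}
\begin{proof}
The vector $Y=(x_k,\dots,x_{Nk})$ is Gaussian, with covariance blocks $\Gamma_{ij}=\Gamma_{ji}^T=A^{k(i-j)}P_\infty$ for $i\ge j$. For $v=(v_1,\dots,v_N)$,
\begin{align*}
v^T\Gamma v&\le\|P_\infty\|\sum_{i,j}q^{|i-j|}\,\frac{\|v_i\|^2+\|v_j\|^2}{2}\\
&\le\|P_\infty\|\,\frac{1+q}{1-q}\,\|v\|^2.
\end{align*}
The average reward has mean $\mu_\infty(f)$ and, by Cauchy--Schwarz, is $N^{-1/2}$-Lipschitz in $Y$. Apply Theorem~\ref{thm:gauss}.
\end{proof}

\begin{remark}
The bound in \cite[Sec.~IV-B]{naeem} is the case $k=\hat k(A)$, with the smaller factor $(1-q)^2$ in place of $(1-q)/(1+q)$. Our factor is the best one valid for all $N$. Indeed, for $n=1$, $0<A<1$ and $f(x)=x$, the average is Gaussian and $N$ times its variance tends to $P_\infty(1+q)/(1-q)$.
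\end{remark}

It remains to find the spacings $k$ to which this applies.

\section{Invariant Subspaces and the First Contractive Hitting Time}\label{sec:inv}
Suppose that $A$ has an orthonormal Jordan basis, that is,
\begin{equation}\label{eq:jordan}
A=V(J_1\oplus\dots\oplus J_\ell)V^{-1}
\end{equation}
with $V$ unitary. Then
\begin{equation}\label{eq:max}
\|A^k\|=\max_i\|J_i^k\|,
\end{equation}
so we can work on one invariant subspace at a time.

\subsection{Upper bound via rescaling}
\begin{theorem}\label{thm:upper}
For every Jordan block $J$ and every $k\ge1$,
\begin{equation}\label{eq:power}
\|J^k\|\le\frac{r^{k/2}}{(\sqrt r-r)^{d}}.
\end{equation}
Hence $\|J^k\|<1$ whenever
\begin{equation}\label{eq:time}
k>d\,\theta(\sqrt r)=\frac{2(b-1)}{\ln(1/r)}\,\ln\frac1{\sqrt r-r}.
\end{equation}
\end{theorem}
\begin{proof}
For $0<t\le1$ let $D_t=\operatorname{diag}(1,t,\dots,t^d)$. Then $J=D_t(\lambda I+tS)D_t^{-1}$, with $\|D_t\|=1$ and $\|D_t^{-1}\|=t^{-d}$. Therefore
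\begin{equation}\label{eq:scale}
\|J^k\|\le t^{-d}(r+t)^k.
\end{equation}
Take $t=\sqrt r-r$.
\end{proof}

For fixed $\lambda$ the threshold \eqref{eq:time} is linear in $b$, which proves \eqref{eq:claim} with a factor $\ln b$ to spare. The constant $4$ is also immediate. As soon as
\begin{equation}\label{eq:large}
b^2>\frac1{\sqrt r-r},
\end{equation}
the threshold is less than $4(b-1)\ln b/\ln(1/r)$. Suppose that every block of size at least two satisfies \eqref{eq:large}. Then by \eqref{eq:max}, $\|A^k\|<1$ for every positive integer
\[
k\ge\max_i\frac{4(b_i-1)\ln b_i}{\ln(1/|\lambda_i|)}.
\]
This is the upper bound \eqref{eq:formula}, in the sharper form stated in \cite{nkp}. For the eigenvalues $0.86$ and $0.9$ simulated in \cite{naeem}, condition \eqref{eq:large} holds for all $b\ge5$.

\begin{remark}
Rescaling loses no case covered by the earlier method. For $b\ge2$, the choice $t=r/k$ in \eqref{eq:scale} gives
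\[
\|J^k\|\le(1+1/k)^k\,k^dr^{k-d}\le b\,k^br^{k-d},
\]
which is the estimate behind the implicit condition of \cite[Remark~5]{naeem}.
\end{remark}

\subsection{The worst block and a matching lower bound}
To identify $\hat k(A)$ exactly with the hitting time of the worst block, we must check that no block ceases to be contractive later on. The same computation shows that Theorem~\ref{thm:upper} is sharp.

\begin{theorem}\label{thm:sharp}
If $\|J^k\|<1$, then $k>d\,\theta(r)$ and $\|J^{k+1}\|<1$. Consequently, for all $b\ge1$ and $0<r<1$,
\begin{equation}\label{eq:two}
(b-1)\,\theta(r)<\hat k(J)\le3(b-1)\,\theta(r)+1,
\end{equation}
and if $V$ in \eqref{eq:jordan} is unitary, then $\hat k(A)=\max_i\hat k(J_i)$.
\end{theorem}
\begin{proof}
The assertions about $J$ are trivial for $d=0$, so let $d\ge1$. The unitary matrix $D_{\lambda/r}$ conjugates $J$ to $(\lambda/r)(rI+S)$, so we may take $\lambda=r$. The entries on the $m$-th superdiagonal of $J^k$ are then $\binom km r^{k-m}$, for $0\le m\le d$.

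Suppose $\|J^k\|<1$. All entries are less than one. Thus $k>d$, since $m=k$ would give an entry equal to one, and $\binom kd r^{k-d}<1$. Using $\binom kj\ge(k/j)^j$ with $j=k-d$ and with $j=d$, we obtain
\begin{equation}\label{eq:corner}
\frac{rk}{k-d}<1\qquad\text{and}\qquad r^{k-d}<\Big(\frac dk\Big)^d.
\end{equation}
The first inequality says $d/k<1-r$. The second then gives $r^{k-d}<(1-r)^d$, which is $k>d\,\theta(r)$.

Passing from $k$ to $k+1$ multiplies the $m$-th superdiagonal by
\[
\frac{r(k+1)}{k+1-m}\le\frac{rk}{k-d}<1.
\]
The norm of a nonnegative matrix is monotone in its entries, so $\|J^{k+1}\|\le\|J^k\|<1$. With \eqref{eq:max}, this gives $\hat k(A)=\max_i\hat k(J_i)$.

Finally, $r-r^2\le1/4$ implies
\[
\sqrt r-r=\frac{r-r^2}{\sqrt r+r}\ge\frac{r-r^2}{2}\ge(r-r^2)^{3/2}.
\]
Hence $\theta(\sqrt r)\le3\theta(r)$, and \eqref{eq:time} gives the upper bound in \eqref{eq:two}.
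\end{proof}

At $k=\hat k(A)$ the norm $q$ may be so close to one that \eqref{eq:conc} says little. Waiting somewhat longer fixes this, and also handles an arbitrary Jordan basis.

\begin{corollary}
Let $V$ in \eqref{eq:jordan} be any invertible matrix, and put $\kappa=\|V\|\|V^{-1}\|$. If
\[
k\ge\max_i\bigg(d_i\,\theta(\sqrt{r_i})+\frac{2\ln(2\kappa)}{\ln(1/r_i)}\bigg),
\]
then the probability in \eqref{eq:conc} is at most $2\exp\big(-N\epsilon^2/(6\|P_\infty\|)\big)$.
\end{corollary}
\begin{proof}
By \eqref{eq:power}, $\|A^k\|\le\kappa\max_i\|J_i^k\|\le1/2$. Apply Theorem~\ref{thm:conc}.
\end{proof}

\section{The Data Matrix in System Identification}\label{sec:id}
A second tensorization theorem is used in \cite[Thm.~9]{naeem} to study the singular values $\sigma_j$ of the least squares data matrix $\mathbb{X}=[x_0,\dots,x_{N-1}]$. It too can be avoided, by using the map from noise to trajectory as in \cite[Sec.~4]{bb}. Here $A$ need not be stable.

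\begin{theorem}\label{thm:sv}
In \eqref{eq:lg}, let $x_0$ be deterministic or standard Gaussian, and put $a=\|A\|$. For all $j$ and $\epsilon>0$,
\[
\mathbb{P}\big[|\sigma_j(\mathbb{X})-\mathbb{E}\sigma_j(\mathbb{X})|>\epsilon\big]\le2e^{-\epsilon^2/C},
\]
where
\[
C=\begin{cases}2/(1-a)^2,&a<1,\\ N(N+1),&a=1,\\ 2a^{2N}/(a-1)^2,&a>1.\end{cases}
\]
\end{theorem}
\begin{proof}
The stacked trajectory equals $T\xi$, where $\xi=(x_0,w_0,\dots,w_{N-2})$, $T=\sum_{m=0}^{N-1}R^m\otimes A^m$, and $R$ is the $N\times N$ lower shift. Its covariance has norm at most $\|T\|^2$, and $\|T\|\le\sum_{m<N}a^m$. If $a=1$, Cauchy--Schwarz gives $\|x_t\|^2\le(t+1)\|\xi\|^2$ for every input $\xi$, so $\|T\|^2\le N(N+1)/2$. Singular values are $1$-Lipschitz in the Frobenius norm, so Theorem~\ref{thm:gauss} applies.
\end{proof}

These constants differ from the ones printed in \cite{naeem}, which are too small, as shown below.

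\section{Examples on the Limits of the Statements}\label{sec:examples}
\subsubsection{Formula \eqref{eq:formula} is not an identity}
For $\lambda=1/4$, Theorem~\ref{thm:upper} gives $\hat k(J)\le2b-1$, whereas \eqref{eq:formula} equals $\lceil2b\log_2b\rceil$. The latter is larger for every $b\ge2$.

\subsubsection{A condition such as \eqref{eq:large} is needed}
For $b=2$ and $\lambda=0.99$, formula \eqref{eq:formula} gives $552$. The corner entry of $J^{552}$ is $552\cdot0.99^{551}>2$, so $\hat k(J)>552$ by Theorem~\ref{thm:sharp}. No other absolute constant can replace $4$. For any fixed $b\ge2$, \eqref{eq:two} gives
\[
\hat k(J)\ln\frac1r>(b-1)\ln\frac1{r-r^2}\longrightarrow\infty\quad\text{as }r\to1.
\]

\subsubsection{The basis matters}
The matrices $A=\big(\begin{smallmatrix}r&M\\0&r\end{smallmatrix}\big)$ with $M>0$ share one Jordan form. Since $\|A^k\|\ge Mkr^{k-1}$, their hitting times tend to infinity with $M$. Thus no bound in terms of eigenvalues and block sizes alone holds for general $V$.

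\subsubsection{Constants for singular values}
The values of $C$ printed in \cite[Thm.~9]{naeem} are $(1-a)^{-2}$, $N(N+1)/(e-1)$ and $ea^N(N+1)/(N-1)$. Take $n=1$, $A=a>0$ and $x_0=0$. For a unit vector $v$ we have $\sigma_1(\mathbb{X})\ge\mathbb{X}v$, and $\mathbb{X}v$ is Gaussian. Letting $\epsilon\to\infty$ therefore forces $C\ge2\operatorname{Var}(\mathbb{X}v)$. The first value fails at $a=0.1$, since $\operatorname{Var}(x_1)=1$. The second fails for large $N$, since $\operatorname{Var}(N^{-1/2}\sum_tx_t)\sim N^2/3$ and $2/3>1/(e-1)$. The third fails for large $N$, since $\operatorname{Var}(x_{N-1})\ge a^{2N-4}$.

\section{Conclusion and Future Work}\label{sec:end}
One rescaling bounds the first contractive hitting time, and one covariance estimate gives concentration along the resulting sub-trajectory. For a Jordan block of size $b\ge2$, the hitting time has order $(b-1)\theta(|\lambda|)$, uniformly in both parameters. We make no claim about the inconsistency of least squares discussed in \cite{naeem}, which upper bounds on tails cannot decide. A natural next step is a two-sided estimate for ill-conditioned Jordan bases, where our bound retains only the condition number $\kappa$.

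\end{document}
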